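\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\title{A Neyman--Pearson Lemma for Strategic Classification with Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm must accept or reject an applicant on the basis of $m$ self-reported features, and it can verify only $k$ of them. Recent work designs a linear classifier together with fixed per-feature audit rates. We determine what the firm can achieve when neither the classifier nor the audit is restricted in form, for features that are free to fake, independent given the label, and of bounded likelihood ratio. We define an explicit \emph{audited likelihood ratio}. When a detected lie leads only to rejection, thresholding this ratio and spot-checking the report is optimal among all interactive, adaptive and randomized mechanisms: at every false-negative level up to $1/2$, its false-positive rate is within a polynomial factor in $m$ of the best possible. This gives the exact error exponents of the joint design problem, and the exact number of inspections beyond which gaming costs nothing in the Stein exponent. A single linear threshold on the report can be exponentially worse than this optimum. When lies can also be fined, we again find the exact exponents. A linear classifier then attains them, and above a sharp threshold on the fine, one inspection makes the false-positive rate exponentially small in $m$.
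\end{abstract}

\section{Introduction}\label{sec:intro}
Many decisions about people rest on what they say about themselves. A lender receives an application with a long list of claims, each of which is weak evidence of creditworthiness and any of which could be invented. If the claims were reliable, the Neyman--Pearson lemma would settle the design problem: add up the log-likelihood ratios and apply a threshold. Strategic classification \cite{hardt} studies what happens when applicants respond to such a rule. If faking is free and nothing is checked, no rule does better than ignoring the application.

Ebrahimi and Franceschetti \cite{ef} argue that verification is the instrument missing from this literature, and that it should be designed together with the classifier. Their firm chooses a linear score and one detection probability per feature, and they solve the joint problem by enumeration in fixed dimension. This leaves a basic question unanswered. \emph{How accurately can a firm classify with $k$ inspections, and which classifier and audit achieve that accuracy?} A firm could interview the applicant, choose what to inspect after hearing the claims, and decide by any rule. We answer the question against that whole class, in every dimension, when features are free to fake and independent given the label.

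\textit{Paper overview and contributions.}
We begin with the applicant (Section~\ref{sec:agent}). Let $P$ and $Q$ be the feature laws of qualified and unqualified agents. The unqualified can pose as any product population $R$ with marginals $R_j\le e^\lambda Q_j$, and survive $k$ inspections with probability at least $e^{-\lambda k}$. For each $\lambda$ we single out one such population $R_\lambda$, and we find audit rates that offset every possible lie (Lemmas~\ref{lem:imitate} and~\ref{lem:audit}).

Our main result (Section~\ref{sec:firm}) is that the firm needs to guard only against this one-parameter family. The statistic that replaces the log-likelihood ratio of a report $y$ is
\[
Z(y)=\min_{\lambda\ge0}\Big\{\lambda k+\log\frac{P(y)}{R_\lambda(y)}\Big\}.
\]
Without fines, a threshold on $Z$ followed by one round of spot checks attains the optimal log false-positive rate up to an additive $O(\log m)$. This holds uniformly over false-negative levels in $[0,1/2]$, including exponentially small ones (Theorem~\ref{thm:np}). The optimal exponent of the classification error follows (Corollary~\ref{cor:chernoff}).

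Section~\ref{sec:value} fixes the false-negative level and gives the exponent with an error term that does not depend on $m$ (Theorem~\ref{thm:stein}). It equals the non-strategic exponent exactly when
\[
k\ \ge\ k^\star:=\sum_{j=1}^m\Big(1-\min_z\frac{P_j(z)}{Q_j(z)}\Big).
\]
We also show that the exponent can drop if the audit ignores the report, or if the classifier is a single linear threshold (Propositions~\ref{prop:blind} and~\ref{prop:linear}). Section~\ref{sec:fine} adds a fine and determines the exponents for every $k\ge1$ (Theorem~\ref{thm:fine}).

\textit{A key takeaway.}
Without a fine, a liar has nothing to lose, and each inspection reduces false positives by a bounded factor. With a large enough fine, most liars do not try. A fixed number of inspections then protects a constant share of the information in the entire application.

\textit{Summary of contributions.}
(i) We solve the joint design of classifier and audit without fines, up to a polynomial factor in the false-positive rate. (ii) We find how many inspections make gaming harmless in the Stein exponent. (iii) We determine the exact exponents with fines.

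Sections~\ref{sec:related} and~\ref{sec:model} cover earlier work and the model, and Section~\ref{sec:disc} discusses the assumptions. Every sketched proof is given in full in the appendices.

\section{Related work}\label{sec:related}
\textit{Audits in strategic classification.}
Our starting point is \cite{ef}, from which we take the view of features as separately auditable channels and the separation of detection from penalty. That model includes gaming costs and honest improvement, which ours omits. Ours removes its restrictions on the classifier and the audit. Estornell et al.\ \cite{est21,est23} study which agents to audit. Das, Yu and Zhang \cite{das} optimize audit probabilities over ordered types for a given allocation rule, and list joint design as a future direction.

\textit{Verification in mechanism design.}
Our problem without fines is a many-aspect version of the persuasion problem of Glazer and Rubinstein \cite{gr}, whose listener checks one aspect of the speaker's type. They characterize the optimum by a linear program with a variable for each type, which is exponentially large here. Carroll and Egorov \cite{ce} ask when checking one of many dimensions allows full learning. Fishman and Hagerty \cite{fh} study disclosure of one out of many conditionally independent signals. Ben-Porath, Dekel and Lipman \cite{bdl} and Erlanson and Kleiner \cite{ek} solve costly verification with many agents who each hold one number. Their mechanisms pool low reports, as our scores do, but their agents cannot coordinate lies across coordinates. The proportional sampling in Section~\ref{sec:fine} follows ideas in \cite{ce} and in the power mechanism of Fotakis, Tzamos and Zampetakis \cite{ftz}; our contribution there is its exact optimality. A worst-case counterpart of our problem is randomized certificate complexity \cite{aar}.

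\textit{Hypothesis testing.}
Censored likelihood ratios and least favorable distributions are due to Huber \cite{huber}, and the laws in \eqref{eq:R} and \eqref{eq:Pv} are one-sided forms of his construction. In robust testing the amount of corruption is given. Here the agent chooses it in response to an audit that is itself being designed. Canonne et al.\ \cite{ckmsu} prove a Neyman--Pearson-type result for private tests, up to constant factors in sample size, also with a coupling for the lower bound. Tondi, Merhav and Barni \cite{tmb} find error exponents against distortion-limited adversaries, without verification. Lemma~\ref{lem:audit} constructs an e-value in the sense of \cite{ghk} that remains valid under misreporting. We know of no earlier determination of the optimal error exponents under limited verification of a multidimensional report.

\section{Model}\label{sec:model}
\textit{Agents and claims.}
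An agent has true features $x=(x_1,\dots,x_m)$, each in a finite set. We call the coordinates \emph{channels}. Features have law $P$ among qualified agents and $Q$ among unqualified agents. The agent knows $x$ and can claim anything at no cost. Its payoff is $1$ if accepted, $0$ if rejected, and $-F\le0$ if rejected and fined. In the notation of \cite{ef}, every feature is purely fakeable and $\Delta=1+F$.

\textit{Mechanisms.}
The firm commits to a finite randomized protocol. It may exchange messages with the agent and adaptively inspect at most $k$ channels, where $1\le k\le m$. Inspecting channel $j$ reveals $x_j$. Each type plays a best response designated by the firm, and $a(x)$ is the resulting acceptance probability. For $F=0$ there is no further restriction. For $F>0$ we require that these best responses are never fined, so that the fine acts only as a deterrent.

\textit{The firm's objective.}
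The error rates are $\FN=1-\E_Pa$ and $\FP=\E_Qa$. We study the optimal trade-off
\[
\beta_{k,F}(\alpha)=\inf\{\FP:\ \FN\le\alpha\},
\]
where the infimum is over all mechanisms, and write $\beta_k=\beta_{k,0}$.

\textit{Standing conditions.}
(Ind): $P=\bigotimes_jP_j$ and $Q=\bigotimes_jQ_j$. (Bd): all marginals have full support, and $L_j:=P_j/Q_j$ satisfies $|\log L_j|\le\rho$ for some $\rho\ge1$. Channels need not be identical. We write $D(\cdot\|\cdot)$ for relative entropy and use natural logarithms. Unless stated otherwise, $C$ is a constant that depends only on $\rho$ and may change from line to line.

\begin{example}[Running instance]\label{ex:run}
An application lists which of $m$ credentials the agent holds. A qualified agent holds each with probability $0.1$ and an unqualified agent with probability $0.05$. Thus $L_j(1)=2$ and $L_j(0)=18/19$. If all features were observed, the best false-positive rate at a fixed $\alpha$ would have exponent $D(P\|Q)\approx0.0207\,m$.
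\end{example}

\section{Agents' best responses}\label{sec:agent}
Fix a mechanism. Let $S_y$ be the random set of inspected channels and $A_y\in\{0,1\}$ the acceptance decision when type $y$ plays its best response. Any type $x$ can copy that strategy. If $x$ and $y$ agree on $S_y$, the two runs coincide for the same coin tosses. Otherwise $x$ receives at least $-F$. Hence
\begin{equation}\label{eq:copy}
a(x)+F\ \ge\ \E\big[(A_y+F)\,\ind\{x_{S_y}=y_{S_y}\}\big].
\end{equation}

\begin{lemma}[Imitation]\label{lem:imitate}
Let $\lambda\ge0$, and let $Q'$ and $R$ be product laws with $R_j\le e^\lambda Q'_j$ for all $j$. Every mechanism satisfies
\[
\E_{Q'}a+F\ \ge\ e^{-\lambda k}\,(\E_Ra+F).
\]
\end{lemma}
\begin{proof}
Write $Q'_j=e^{-\lambda}R_j+(1-e^{-\lambda})\nu_j$ with $\nu_j$ a probability law. Draw $Y\sim R$. Independently for each $j$, set $X_j=Y_j$ with probability $e^{-\lambda}$, and otherwise draw $X_j$ from $\nu_j$. Then $X\sim Q'$. Given $Y$ and the run of type $Y$, the event $X_{S_Y}=Y_{S_Y}$ has probability at least $e^{-\lambda k}$. Now average \eqref{eq:copy}.
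\end{proof}

\textit{The imitated population.}
For $\lambda\ge0$, let $R_\lambda$ be the product law with marginals
\begin{equation}\label{eq:R}
R_{j,\lambda}(z)=\min\big\{e^\lambda Q_j(z),\ P_j(z)/b_j(\lambda)\big\},
\end{equation}
where $b_j(\lambda)\in[\min L_j,1]$ makes the total mass one.

This value exists because the mass is continuous and nonincreasing in $b_j$, at least $1$ at $\min L_j$, and at most $1$ at $1$. For $\lambda=0$ the only solution is $\min L_j$. For $\lambda>0$, at any solution the second entry of the minimum is strictly smaller for some $z$, so the mass is strictly decreasing there and the solution is unique. It follows that $b_j$ is continuous and nondecreasing in $\lambda$. We have $R_0=Q$, while $b_j=1$ and $R_\lambda=P$ for $\lambda\ge\rho$.

Suppressing $\lambda$, define
\[
r_j=\frac{P_j}{R_{j,\lambda}}=\max\{e^{-\lambda}L_j,\,b_j\},\qquad r(y)=\prod_jr_j(y_j),\qquad \varphi_j=\log\frac{r_j}{b_j}.
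\]
Then $|\log r_j|\le\rho$ and $0\le\varphi_j\le2\rho$, and
\begin{equation}\label{eq:slack}
\varphi_j(z)>0\quad\Longrightarrow\quad R_{j,\lambda}(z)=e^\lambda Q_j(z).
\end{equation}
The number $\varphi_j(z)$ is the credit that claim $z$ earns above the floor $\log b_j$. For $\theta\in[0,1]$, we audit that claim at rate
\begin{equation}\label{eq:p}
p_j(z)=1-e^{-\theta\varphi_j(z)}.
\end{equation}

\begin{lemma}[The audit offsets every lie]\label{lem:audit}
Given a report $y$, let $S$ contain each channel $j$ independently with probability $p_j(y_j)$. Put
\[
f_{\lambda,\theta}(x)=\prod_jb_j^\theta\big[1+e^\lambda(e^{\theta\varphi_j(x_j)}-1)\big].
\]
Then for all $x$ and $y$,
\[
r(y)^\theta\,\E\big[e^{\lambda|S|}\ind\{x_S=y_S\}\big]\le f_{\lambda,\theta}(x),
\qquad\text{and}\qquad \E_Qf_{\lambda,\theta}=\E_P\,r^{\theta-1}.
\]
\end{lemma}
\begin{proof}
The left side of the inequality is a product whose $j$th factor is
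\[
b_j^\theta e^{\theta\varphi_j(y_j)}\big[1-p_j(y_j)+e^\lambda p_j(y_j)\ind\{x_j=y_j\}\big]
=b_j^\theta\big[1+e^\lambda(e^{\theta\varphi_j(x_j)}-1)\ind\{x_j=y_j\}\big].
\]
Dropping the indicator gives the inequality. By \eqref{eq:slack}, $e^\lambda\E_{Q_j}(e^{\theta\varphi_j}-1)=\E_{R_{j,\lambda}}(e^{\theta\varphi_j}-1)$. So the $j$th factor of $f_{\lambda,\theta}$ has $Q_j$-mean $\E_{R_{j,\lambda}}r_j^\theta=\E_{P_j}r_j^{\theta-1}$.
\end{proof}

Intuitively, a false claim multiplies the agent's score by $e^{\theta\varphi_j}$ and its chance of escaping detection by $e^{-\theta\varphi_j}$. The two effects cancel on each channel, so coordinating lies across channels does not help.

\section{The firm's joint design}\label{sec:firm}
In this section and the next, $F=0$. Define the \emph{audited log-likelihood ratio} $Z$ by
\[
Z_\lambda(y)=\lambda k+\sum_j\log r_j(y_j),\qquad Z(y)=\min_{0\le\lambda\le\rho}Z_\lambda(y).
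\]
Values $\lambda>\rho$ would not change the minimum. For a threshold $\tau$, let
\[
c(\lambda,\theta)=\E_P\,e^{-(1-\theta)(Z_\lambda-\tau)},
\]
and let $\Gamma$ be the set of $(\lambda,\theta)\in[0,\rho]\times[0,1]$ such that $\theta$ minimizes $c(\lambda,\cdot)$ on $[0,1]$. The mechanism $M_\tau$ asks for one report $y$ and proceeds as follows.
\begin{enumerate}
\item If $Z(y)<\tau$, reject.
\item Choose $(\lambda,\theta)\in\Gamma$ at which the rates \eqref{eq:p} satisfy either (a) $\sum_jp_j(y_j)=k$, or (b) $\lambda=0$ and $\sum_jp_j(y_j)<k$. Such a point always exists (Appendix~\ref{app:firm}).
\item Draw $S$ as in Lemma~\ref{lem:audit}, conditioned on $|S|=k$ in case (a) and on $|S|\le k$ in case (b). Inspect $S$, and accept if every inspected claim is true.
\end{enumerate}
The draw in case (a) is H\'ajek's rejective sampling \cite{hajek}. An honest agent with $Z\ge\tau$ is accepted with certainty.

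\begin{theorem}[Audited Neyman--Pearson lemma]\label{thm:np}
Let $0\le\alpha\le\frac12$. Let $\tau$ be the smallest number with $P(Z\le\tau)>\alpha$, and put $H(\tau)=\E_P\min\{e^{-\tau},e^{-Z}\}$. Then $M_\tau$ has $\FN\le\alpha$, and
\[
\frac{H(\tau)}{Cm^2}\ \le\ \beta_k(\alpha)\ \le\ \FP(M_\tau)\ \le\ Cm^4H(\tau).
\]
In particular, $\log\FP(M_\tau)$ is within $6\log m+C$ of its optimal value over all mechanisms with $k$ inspections and $\FN\le\alpha$.
\end{theorem}
\begin{proof}[Proof sketch]
Lemma~\ref{lem:imitate} gives $\FP\ge\E_P[ae^{-Z_\lambda}]$ for each $\lambda$, and averaging over $O(m)$ values of $\lambda$ replaces $Z_\lambda$ by $Z$. For the upper bound, step 2 ensures that the conditioning in step 3 costs a factor of at most $m+1$ and makes $e^{\lambda|S|}=e^{\lambda k}$. Lemma~\ref{lem:audit} then bounds every lie by a Chernoff bound, which is tight up to a factor $C\sqrt m$. The agent can influence $(\lambda,\theta)$ through its report, but this gains it only a factor $Cm^2$. See Appendix~\ref{app:firm}.
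\end{proof}

In words, the firm considers each explanation of the form ``this agent is unqualified, inflated its record at intensity $\lambda$, and was lucky $k$ times.'' It accepts only if all of them are implausible. Interviews and adaptive inspections improve on this by at most a polynomial factor. When $k=m$ the minimum is attained at $\lambda=0$, and $Z$ is the ordinary log-likelihood ratio.

The firm in \cite{ef} is scored by accuracy. For that objective we obtain an analogue of the Chernoff information.

\begin{corollary}[Optimal accuracy]\label{cor:chernoff}
Let
\[
\cC(k)=\min_{0\le\lambda\le\rho}\ \max_{0\le t\le1}\Big\{t\lambda k-\sum_j\log\sum_zP_j(z)^{1-t}R_{j,\lambda}(z)^t\Big\}.
\]
Every mechanism has $\FN+\FP\ge e^{-\cC(k)}/(Cm^2)$, and $M_0$ has $\FN+\FP\le Cm^5e^{-\cC(k)}$.
\end{corollary}

\section{The value of an inspection}\label{sec:value}
Theorem~\ref{thm:np} is informative when the exponent is large compared with $\log m$. At a fixed false-negative level we can remove this condition and use a simpler mechanism. For real $k>0$, define
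\[
\cE(k)=\min_{\lambda\ge0}\big\{\lambda k+D(P\|R_\lambda)\big\},\qquad n(\lambda)=\sum_j\big(1-b_j(\lambda)\big).
\]
The function $n$ is continuous and nonincreasing, with $n(0)=k^\star$ and $n(\rho)=0$. If $k<k^\star$, choose $\lambda_k\in(0,\rho)$ with $n(\lambda_k)=k$. Otherwise set $\lambda_k=0$.

\begin{theorem}[Audited Stein lemma]\label{thm:stein}
For $0<\alpha<1$ there is $C=C(\rho,\alpha)$ such that, for all $m$ and $k$,
\[
\Big|\log\frac1{\beta_k(\alpha)}-\cE(k)\Big|\ \le\ C\big(1+\sqrt{\cE(k)}\big).
\]
The minimum defining $\cE(k)$ is attained at $\lambda_k$. Moreover, $\cE(k)=D(P\|Q)$ if and only if $k\ge k^\star$.
\end{theorem}
\begin{proof}[Proof sketch]
Take $\theta=1$, and $\lambda=\lambda_{k'}$ for some $k'$ slightly below $k$. Select claims independently at the rates
\[
p_j(z)=\big(1-e^\lambda b_j/L_j(z)\big)^+.
\]
Reject if more than $k$ are selected or one of them is false. Otherwise threshold the score $\sum_j\log r_j(y_j)+\lambda|S|$. Lemma~\ref{lem:audit} bounds the false-positive rate, and Lemma~\ref{lem:imitate} gives the converse. See Appendix~\ref{app:value}.
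\end{proof}

The mechanism floors each log-likelihood ratio and never checks a claim at the floor. It checks stronger claims more often, and adds a bonus $\lambda$ for each verified claim. In Example~\ref{ex:run}, $\cE(k)\approx k\log2$ when $k\ll m$, and $k^\star=m/19$. Checking $10/19$ of the claimed credentials therefore gives the same exponent as observing every feature.

\textit{Restricted designs.}
In \cite{ef}, audit rates do not depend on the report, and the classifier is one linear threshold. Each restriction can lower the exponent.

\begin{proposition}[Audits that ignore the report]\label{prop:blind}
Suppose that the inspected set is drawn in advance, possibly in secret, and has expected size at most $k$. If $\FN\le\alpha<1$, then
\[
\FP\ \ge\ (1-\alpha)\exp\Big(-\frac{k}{1-\alpha}\max_j\E_{P_j}(\log L_j)^+\Big).
\]
\end{proposition}

In Example~\ref{ex:run} with small $\alpha$ and $1\ll k\ll m$, such audits achieve at most about a tenth of the optimal exponent. The loss grows without bound as credentials become rarer.

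\begin{proposition}[One linear threshold is not enough]\label{prop:linear}
There are instances with $m=5n$ binary channels, $k=2n$ and $\rho=80$ with the following property. Consider any mechanism that accepts exactly when $\sum_js_j(y_j)\ge\tau$ and an audit of at most $k$ claims finds no lie. If at least $3/4$ of the qualified clear the threshold honestly, then $\FP\ge e^{-60n-O(\sqrt n)}$, whatever the audit rule. A threshold on $Z$ that at least $3/4$ of the qualified clear honestly achieves $\FP\le e^{-66n+O(\sqrt n)}$.
\end{proposition}

Both proofs are in Appendix~\ref{app:value}. The second result holds even though the optimal non-strategic classifier is linear. A linear score lets the agent replace a few strong claims by many weak ones, and the firm cannot check enough of the weak ones.

\section{Detection versus penalty}\label{sec:fine}
Now let $F>0$. A lie that wins acceptance with probability $v$ when undetected has positive expected payoff only if it survives with probability above $F/(F+v)$. The corresponding survival rate per inspection is
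\[
\eta(v)=\Big(\frac F{F+v}\Big)^{1/k},\qquad 0<v\le1 .
\]

Given a linear score $s(y)=\sum_j\psi_j(y_j)$ with $\psi_j\ge0$, and $\tau>0$, the \emph{power rule} works as follows. If $s(y)=0$, it rejects. Otherwise it draws $k$ channels independently with probabilities $\psi_j(y_j)/s(y)$ and inspects them. It fines the agent if a claim is false. If none is false, it accepts with probability
\[
a(y)=\big((v+F)\min\{1,s(y)/\tau\}^k-F\big)^+ .
\]
This is a linear classifier with a random threshold. It has $a(y)=v$ when $s(y)\ge\tau$, and $a(y)=0$ when $s(y)\le\eta(v)\tau$.

\begin{lemma}\label{lem:power}
Under the power rule, truthful reporting is a best response for every type.
\end{lemma}
\begin{proof}
A report $y$ with $a(y)=0$ yields at most $0$. Otherwise, type $x$ survives the audit with probability $\sigma\le\min\{1,s(x)/s(y)\}^k$, because its true claims have total weight at most $s(x)$. Its payoff is
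\[
\sigma\,(a(y)+F)-F\ \le\ (v+F)\min\{1,s(x)/\tau\}^k-F\ \le\ a(x).\qedhere
\]
\end{proof}

Let $P^v$ be the product law with marginals
\begin{equation}\label{eq:Pv}
P^v_j=\max\{\eta(v)P_j,\ d_jQ_j\},
\end{equation}
where $d_j\in(0,1]$ is the unique normalizing constant, and put $K(v)=D(P^v\|Q)$.

\begin{theorem}[Optimal exponents with a fine]\label{thm:fine}
\textup{(i)} Let $0<\varepsilon<\min\{\alpha,1-\alpha\}$, and put $K_-=K(1-\alpha+\varepsilon)$ and $K_+=K(1-\alpha-\varepsilon)$. There is $C=C(\rho,F,\varepsilon)$ such that, for all $m$ and $k$,
\[
K_--C\sqrt{K_-}\ \le\ \log\frac1{\beta_{k,F}(\alpha)}\ \le\ K_++C\big(1+\sqrt{K_+}\big).
\]
In particular, for identical channels and fixed $k,F,\alpha$,
\[
\lim_{m\to\infty}\frac1m\log\frac1{\beta_{k,F}(\alpha)}=D(P_1^{1-\alpha}\|Q_1).
\]
This limit is positive if and only if $F\big((\max L_1)^k-1\big)>1-\alpha$.

\textup{(ii)} For identical channels and fixed $k$, $F$ and $\xi>0$,
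\[
\lim_{m\to\infty}\frac1m\log\frac1{\beta_{k,F}(e^{-\xi m})}
=\min\big\{D(Q'\|Q_1):\ Q'\ge\eta(1)P',\ D(P'\|P_1)\le\xi\big\},
\]
where $P'$ and $Q'$ range over laws on one channel.

In both parts, power rules attain every positive limiting exponent.
\end{theorem}
\begin{proof}[Proof sketch]
By Lemma~\ref{lem:imitate}, a population whose marginals contain slightly more than an $\eta$ share of the accepted population must itself be accepted with constant probability. A change of measure to $Q$ gives the converse. The power rule rejects every agent whose score is at most $\eta\tau$, which matches. See Appendix~\ref{app:fine}.
\end{proof}

At a fixed false-negative level, detection and penalty thus enter the optimal exponent only through $k/\log(1+(1-\alpha)/F)$. For large fines this is nearly proportional to $kF$, in line with the product of detection and penalty in \cite{ef}. In Example~\ref{ex:run}, take $\alpha=0.1$ and $F=3$. One inspection then secures about $32\%$ of the non-strategic exponent and ten secure about $91\%$, as $m\to\infty$. Without the fine, any constant share requires a number of inspections proportional to $m$.

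\section{Discussion and Conclusion}\label{sec:disc}
We have identified the statistic that takes the place of the likelihood ratio when only a few claims can be checked, together with an audit that supports it. The results give a benchmark against which restricted designs can be measured.

The assumptions play different roles. Free faking is needed only for the converses. The error guarantees of our mechanisms remain valid under any nonnegative gaming costs, so they are optimal in the worst case over such costs. A firm that knows the costs to be high may do better. Conditional independence is used in both directions, and we assume exact inspections of equal cost. The constants depend on $\rho$, and we have not optimized the polynomial in Theorem~\ref{thm:np}. With fines we determine exponents only, among mechanisms that never fine an agent who follows the designated best response. A polynomial-factor result with fines, and extensions to correlated features and honest improvement, remain open.

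\begin{thebibliography}{99}\small
\bibitem{aar} S. Aaronson. Quantum certificate complexity. \emph{J. Comput. Syst. Sci.} 74(3), 2008.
\bibitem{br} R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. \emph{Ann. Math. Statist.} 31(4), 1960.
\bibitem{beek} P. van Beek. An application of Fourier methods to the problem of sharpening the Berry--Esseen inequality. \emph{Z. Wahrsch. Verw. Gebiete} 23, 1972.
\bibitem{bdl} E. Ben-Porath, E. Dekel and B. L. Lipman. Optimal allocation with costly verification. \emph{Amer. Econ. Rev.} 104(12), 2014.
\bibitem{ckmsu} C. L. Canonne, G. Kamath, A. McMillan, A. Smith and J. Ullman. The structure of optimal private tests for simple hypotheses. \emph{STOC}, 2019.
\bibitem{ce} G. Carroll and G. Egorov. Strategic communication with minimal verification. \emph{Econometrica} 87(6), 2019.
\bibitem{csiszar} I. Csisz\'ar. Sanov property, generalized I-projection and a conditional limit theorem. \emph{Ann. Probab.} 12(3), 1984.
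\bibitem{darroch} J. N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 35(3), 1964.
\bibitem{das} S. Das, F.-Y. Yu and Y. Zhang. Optimally auditing adversarial agents. arXiv:2604.25085, 2026.
\bibitem{ef} R. Ebrahimi and M. Franceschetti. Strategic classification has a missing lever: audit risk. arXiv:2609.22534, 2026.
\bibitem{ek} A. Erlanson and A. Kleiner. Costly verification in collective decisions. \emph{Theoretical Economics} 15(3), 2020.
\bibitem{est21} A. Estornell, S. Das and Y. Vorobeychik. Incentivizing truthfulness through audits in strategic classification. \emph{AAAI}, 2021.
\bibitem{est23} A. Estornell, Y. Chen, S. Das, Y. Liu and Y. Vorobeychik. Incentivizing recourse through auditing in strategic classification. \emph{IJCAI}, 2023.
\bibitem{fh} M. J. Fishman and K. M. Hagerty. The optimal amount of discretion to allow in disclosure. \emph{Quart. J. Econ.} 105(2), 1990.
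\bibitem{ftz} D. Fotakis, C. Tzamos and E. Zampetakis. Mechanism design with selective verification. \emph{EC}, 2016.
\bibitem{gr} J. Glazer and A. Rubinstein. On optimal rules of persuasion. \emph{Econometrica} 72(6), 2004.
\bibitem{ghk} P. Gr\"unwald, R. de Heide and W. Koolen. Safe testing. \emph{J. Roy. Statist. Soc. B} 86(5), 2024.
\bibitem{hajek} J. H\'ajek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Ann. Math. Statist.} 35(4), 1964.
\bibitem{hardt} M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters. Strategic classification. \emph{ITCS}, 2016.
\bibitem{huber} P. J. Huber. A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36(6), 1965.
\bibitem{tmb} B. Tondi, N. Merhav and M. Barni. Detection games under fully active adversaries. arXiv:1802.02850, 2018.
\end{thebibliography}

\appendix
\section{Two probability estimates}\label{app:tools}
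Both estimates are of a standard kind. The second is a crude form of the Bahadur--Rao bound \cite{br}.

\begin{lemma}[Change of measure]\label{lem:change}
Let $P',Q'$ be product laws with full support and $\log(P'_j/Q'_j)\le\rho$, and let $K=D(P'\|Q')$. Then $\operatorname{Var}_{P'}\log(P'/Q')\le(2+\rho)K$. If $0\le h\le1$ and $\E_{P'}h\ge\gamma>0$, then
\[
\E_{Q'}h\ \ge\ \frac\gamma2\exp\Big(-K-\sqrt{2(2+\rho)K/\gamma}\Big).
\]
\end{lemma}
\begin{proof}
The function $w-1+e^{-w}$ is at least $w^2/2$ for $w\le0$ and at least $w^2/(2+w)$ for $w\ge0$. For $w=\log(P'_j/Q'_j)$, its $P'_j$-mean is $D(P'_j\|Q'_j)$. So $\E_{P'_j}w^2\le(2+\rho)D(P'_j\|Q'_j)$, and summing over $j$ gives the variance bound. Put $t=K+\sqrt{2(2+\rho)K/\gamma}$. By Chebyshev's inequality, $P'(\log(P'/Q')>t)\le\gamma/2$. Outside this event $Q'\ge e^{-t}P'$.
\end{proof}

\begin{lemma}[Tightness of the Chernoff bound]\label{lem:tight}
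Let $W$ be a constant plus a sum of $m$ independent variables with values in $[-\rho,\rho]$. Then
\[
\E\min\{1,e^{-W}\}\ \le\ \min_{0\le t\le1}\E e^{-tW}\ \le\ C\sqrt m\;\E\min\{1,e^{-W}\}.
\]
\end{lemma}
\begin{proof}
The first inequality holds pointwise for each $t$. For the second, let $t$ be a minimizer and tilt the law by $e^{-tW}$. The summands remain independent. Let $\mu$ and $\sigma^2\le\rho^2m$ be the tilted mean and variance of $W$. Optimality gives $\mu=0$ if $0<t<1$, $\mu\le0$ if $t=0$, and $\mu\ge0$ if $t=1$. Writing $\tilde\E$ for the tilted expectation,
\[
\E\min\{1,e^{-W}\}=\E e^{-tW}\cdot\tilde\E\min\{e^{tW},e^{-(1-t)W}\}.
\]
In all three cases the last minimum is at least $e^{-22\rho}$ on the event $|W-\mu|\le22\rho$.

If $\sigma\le11\rho$, this event has tilted probability at least $3/4$ by Chebyshev's inequality. Otherwise we use the Berry--Esseen theorem \cite{beek}: the distribution function of $(W-\mu)/\sigma$ differs from the standard normal one by at most $\sigma^{-3}$ times the sum of the third absolute central moments of the summands. Here that is at most $2\rho/\sigma$. The normal density exceeds $0.24$ on $[-1,1]$, so $|W-\mu|\le11\rho$ has tilted probability at least $(0.24\cdot22-4)\rho/\sigma\ge1/\sqrt m$.
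\end{proof}

\section{Proofs for the joint design}\label{app:firm}
\subsection*{Proof of Theorem~\ref{thm:np}}
\emph{Step 1 (a grid).}
The function $m\lambda+\sum_j\log b_j(\lambda)$ is continuous and increases by at most $2m\rho$ on $[0,\rho]$. Split $[0,\rho]$ into $N\le\lceil2m\rho\rceil$ intervals on each of which it increases by at most $1$. Pick a point $\lambda^{(i)}$ in the $i$th interval. Every term of the function is nondecreasing, so for $\lambda,\lambda'$ in the same interval,
\[
m|\lambda-\lambda'|+\sum_j|\log b_j(\lambda)-\log b_j(\lambda')|\le1.
\]
Since $k\le m$, it follows that for every $y$,
\begin{equation}\label{eq:grid}
|Z_\lambda(y)-Z_{\lambda'}(y)|\le2,\qquad\sum_j|\varphi_{j,\lambda}(y_j)-\varphi_{j,\lambda'}(y_j)|\le1 .
\end{equation}

Let $\bar f_{\lambda,\theta}=f_{\lambda,\theta}/\E_Qf_{\lambda,\theta}$. We claim that
\begin{equation}\label{eq:sup}
\E_Q\sup_{(\lambda,\theta)\in[0,\rho]\times[0,1]}\bar f_{\lambda,\theta}\ \le\ Cm^2 .
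\end{equation}
The factors $b_j^\theta$ cancel, so $\bar f_{\lambda,\theta}=g/\E_Qg$ with $g(x)=\prod_j[1+e^\lambda(e^{\theta\varphi_j(x_j)}-1)]$. For $0\le\lambda\le\rho$ and $w\ge0$, the function $\log(1+e^\lambda(e^w-1))$ has $\lambda$-derivative in $[0,1]$ and $w$-derivative in $[0,e^\rho]$.

Split the range of $\theta$ into $m$ equal intervals, which gives $Nm$ cells in all. By \eqref{eq:grid} and $\varphi_j\le2\rho$, the value $\log g(x)$ varies by at most $1+e^\rho(1+2\rho)$ on a cell, uniformly in $x$. The same then holds for $\log\E_Qg$. So on each cell, $\bar f_{\lambda,\theta}$ is at most $C$ times its value at one fixed point of the cell, and that function has $Q$-mean one. Summing over cells proves \eqref{eq:sup}.

\emph{Step 2 (the mechanism is well defined).}
The function $c$ is continuous, and convex in $\theta$. Hence $\Gamma$ is compact and its fiber over each $\lambda$ is a nonempty interval. This makes $\Gamma$ connected: a partition into two nonempty compact sets would keep each fiber whole, and would project to such a partition of $[0,\rho]$.

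For fixed $y$, the sum $\sum_jp_j(y_j)$ is continuous on $\Gamma$. It vanishes at $\lambda=\rho$, where every $\varphi_j$ is zero. So either it equals $k$ somewhere on $\Gamma$, which is case (a), or it is below $k$ on all of $\Gamma$. In the latter case any point with $\lambda=0$ satisfies (b).

Let $G$ be the event on which the draw is conditioned. In case (a) we use Darroch's theorem \cite{darroch}: if a sum of independent Bernoulli variables has an integer mean, that integer is a mode. Thus $\Pr(G)\ge1/(m+1)$. In case (b), Markov's inequality gives $\Pr(G)\ge1/(k+1)\ge1/(m+1)$. In both cases $\lambda|S|=\lambda k$ on $G$.

\emph{Step 3 (the errors of $M_\tau$).}
This step holds for every real $\tau$. Honest reporting gives $\FN\le P(Z<\tau)$.

Suppose that type $x$ sends a report $y$ with $Z(y)\ge\tau$, and let $(\lambda,\theta)$ be the point chosen for $y$. Since $Z_\lambda(y)\ge\tau$, we have $r(y)\ge e^{\tau-\lambda k}$. By Step 2 and Lemma~\ref{lem:audit}, the acceptance probability satisfies
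\begin{align*}
\Pr(x_S=y_S\mid G)&\le(m+1)\,e^{-\lambda k}\,\E\big[e^{\lambda|S|}\ind\{x_S=y_S\}\big]\\
&\le(m+1)\,e^{-\lambda k}e^{-\theta(\tau-\lambda k)}\,\big(\E_Pr^{\theta-1}\big)\,\bar f_{\lambda,\theta}(x)\\
&=(m+1)\,e^{-\tau}c(\lambda,\theta)\,\bar f_{\lambda,\theta}(x).
\end{align*}
Because $\theta$ minimizes $c(\lambda,\cdot)$, Lemma~\ref{lem:tight} with $W=Z_\lambda-\tau$ gives
\[
e^{-\tau}c(\lambda,\theta)\le C\sqrt m\;\E_P\min\{e^{-\tau},e^{-Z_\lambda}\}\le C\sqrt m\,H(\tau).
\]
Maximize over $y$, average over $x\sim Q$, and apply \eqref{eq:sup}. The result is
\begin{equation}\label{eq:upper}
\FP(M_\tau)\le Cm^{7/2}H(\tau).
\end{equation}
For the $\tau$ in the theorem, $P(Z<\tau)\le\alpha$. This proves $\FN\le\alpha$ and the two upper inequalities.

\emph{Step 4 (every mechanism).}
For any mechanism, put $T=\E_P[ae^{-Z}]$. Lemma~\ref{lem:imitate} gives $\FP\ge e^{-\lambda k}\E_{R_\lambda}a=\E_P[ae^{-Z_\lambda}]$ for each $\lambda$. By \eqref{eq:grid}, $e^{-Z}\le e^2\sum_ie^{-Z_{\lambda^{(i)}}}$. Therefore
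\begin{equation}\label{eq:lower}
T\le e^2N\cdot\FP\le Cm\cdot\FP .
\end{equation}

\emph{Step 5 (matching the false-negative level).}
Let $\tau$ be as in the theorem. We first show that
\begin{equation}\label{eq:layer}
P(Z\le\tau+2\rho)-\alpha\ \ge\ \frac{\alpha}{4m}.
\end{equation}
If $P(Z>\tau)<1/4$, the left side is at least $1/4$, since $\alpha\le1/2$. Otherwise, draw $Y,Y'\sim P$ independently and turn $Y$ into $Y'$ one coordinate at a time. Each of the $m$ resulting vectors has law $P$, and each step changes $Z$ by at most $2\rho$. With probability at least $\alpha/4$ we have $Z(Y)\le\tau<Z(Y')$, and then one of these vectors has $\tau<Z\le\tau+2\rho$. Hence $P(\tau<Z\le\tau+2\rho)\ge\alpha/(4m)$. Adding $P(Z\le\tau)>\alpha$ proves \eqref{eq:layer}.

Now suppose that $\FN\le\alpha$. By \eqref{eq:layer},
\[
T\ \ge\ e^{-\tau-2\rho}\,\E_P\big[a\,\ind\{Z\le\tau+2\rho\}\big]\ \ge\ e^{-\tau-2\rho}\frac\alpha{4m}.
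\]
Together with \eqref{eq:lower}, this gives
\[
H(\tau)\le\E_P\big[ae^{-Z}+(1-a)e^{-\tau}\big]\le T+\alpha e^{-\tau}\le(1+4me^{2\rho})\,T\le Cm^2\cdot\FP,
\]
which is the lower inequality. \qed

\subsection*{Proof of Corollary~\ref{cor:chernoff}}
By independence, $e^{-\cC(k)}=\max_\lambda\min_t\E_Pe^{-tZ_\lambda}$. By the definition of $Z$ and \eqref{eq:grid},
\[
\max_\lambda\E_P\min\{1,e^{-Z_\lambda}\}\ \le\ H(0)\ \le\ e^2N\max_\lambda\E_P\min\{1,e^{-Z_\lambda}\}.
\]
Lemma~\ref{lem:tight} then gives $e^{-\cC(k)}/(C\sqrt m)\le H(0)\le Cme^{-\cC(k)}$. Every mechanism has $H(0)\le T+\FN\le Cm(\FP+\FN)$ by \eqref{eq:lower}. The mechanism $M_0$ has $\FN\le P(Z<0)\le H(0)$ and satisfies \eqref{eq:upper}. \qed

\section{Proofs for the value of an inspection}\label{app:value}
\subsection*{Proof of Theorem~\ref{thm:stein}}
\emph{The minimizer.}
Fix a real $k>0$, and write $R^*=R_{\lambda_k}$ and $b_j=b_j(\lambda_k)$. The measure $P_j-b_jR^*_j$ is nonnegative and has mass $1-b_j$. It is supported where $\varphi_j>0$. There, by \eqref{eq:slack}, $R_{j,\lambda}/R^*_j\le e^{\lambda-\lambda_k}$ for every $\lambda\ge0$. Splitting $P_j$ into this measure and $b_jR_j^*$ gives
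\[
D(P\|R^*)-D(P\|R_\lambda)=\sum_j\E_{P_j}\log\frac{R_{j,\lambda}}{R^*_j}
\le(\lambda-\lambda_k)\,n(\lambda_k)-\sum_jb_jD(R^*_j\|R_{j,\lambda}).
\]
Either $n(\lambda_k)=k$, or $\lambda_k=0$ and $n(0)\le k$. In both cases the first term on the right is at most $(\lambda-\lambda_k)k$, so $\lambda_k$ is a minimizer.

If $k\ge k^\star$, this gives $\cE(k)=D(P\|Q)$. If $k<k^\star$, then $\lambda_k>0$ and some $b_j<1$. For that channel, $R^*_j(z)=e^{\lambda_k}Q_j(z)$ at some $z$, so $R_j^*\ne Q_j$. The display at $\lambda=0$ then gives $\cE(k)<D(P\|Q)$.

\emph{Converse.}
Lemma~\ref{lem:imitate} gives $\FP\ge e^{-\lambda_kk}\E_{R^*}a$. Apply Lemma~\ref{lem:change} to $(P,R^*)$ with $\gamma=1-\alpha$, and note that $D(P\|R^*)\le\cE(k)$.

\emph{Achievability.}
If $k\le8/\alpha$, then $\cE(k)\le\rho k\le8\rho/\alpha$, and $\beta_k\le1$ suffices. Otherwise put $d=\sqrt{2k/\alpha}$, $k'=k-d\ge k/2$, $\lambda=\lambda_{k'}$ and $\theta=1$. Draw $S$ as in Lemma~\ref{lem:audit}. If $|S|>k$, reject without inspecting. Otherwise inspect $S$, and accept if no lie is found and
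\[
U:=\log r(y)+\lambda|S|\ \ge\ \tau:=\cE(k')-2\sqrt{(2+\rho)\cE(k')/\alpha}.
\]
By Markov's inequality and Lemma~\ref{lem:audit}, type $x$ is accepted with probability at most $e^{-\tau}f_{\lambda,1}(x)$, whatever it reports. Since $\E_Qf_{\lambda,1}=1$, we get $\FP\le e^{-\tau}$.

For an honest qualified agent, channels are selected independently with probabilities $\E_{P_j}(1-b_j/r_j)=1-b_j$. So $|S|$ has mean $n(\lambda)\le k'$ and variance at most $k'$, which gives $\Pr(|S|>k)\le k'/d^2\le\alpha/2$. Because $\lambda n(\lambda)=\lambda k'$, we have $\E U=\cE(k')$. By Lemma~\ref{lem:change} and $\lambda\le\rho$,
\[
\operatorname{Var}U\le2(2+\rho)D(P\|R_\lambda)+2\lambda^2k'\le2(2+\rho)\cE(k').
\]
Hence $\Pr(U<\tau)\le\alpha/2$. A best response does at least as well as honesty, so $\FN\le\alpha$.

Finally, $\cE(k')\le\cE(k)\le\cE(k')+\lambda d$, and $\lambda d\le2\sqrt{\lambda^2k'/\alpha}\le2\sqrt{\rho\,\cE(k')/\alpha}$. So $\tau\ge\cE(k)-C\sqrt{\cE(k)}$. \qed

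\subsection*{Proof of Proposition~\ref{prop:blind}}
Couple $X\sim Q$ and $Y\sim P$ maximally on each channel, independently across channels. Then $\Pr(X_j=Y_j\mid Y)=\min\{1,1/L_j(Y_j)\}$. Put $V=\sum_{j\in S}(\log L_j(Y_j))^+$ and $v=\E A_Y\ge1-\alpha$. By \eqref{eq:copy} and Jensen's inequality conditional on $A_Y=1$,
\[
\FP\ge\E[A_Ye^{-V}]\ge v\,e^{-\E V/v}.
\]
The right side is increasing in $v$. Since $S$ is independent of $Y$, we have $\E V\le k\max_j\E_{P_j}(\log L_j)^+$. \qed

\subsection*{Proof of Proposition~\ref{prop:linear}}
Take $n$ strong channels with $Q_j(1)=e^{-80}$ and $4n$ weak channels with $Q_j(1)=e^{-20}$. Let $P_j(1)=1/2$ on every channel. Since $R_{j,\lambda}(1)\le e^\lambda Q_j(1)$,
\[
D(P_j\|R_{j,\lambda})\ge\tfrac12\big(\log(1/Q_j(1))-\lambda\big)^+-\log2 .
\]
Therefore
\[
\frac{\cE(2n)}n\ge\min_{\lambda\ge0}\Big\{2\lambda+\tfrac12(80-\lambda)^++2(20-\lambda)^+\Big\}-5\log2=70-5\log2>66 .
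\]
Theorems~\ref{thm:np} and~\ref{thm:stein} with $\alpha=1/4$ give the claim about $Z$.

Now fix a linear score $s$ with $P(s\ge\tau)\ge3/4$. Define two product laws by their probabilities of a $1$. Under $P^+$ it is $3/4$ on strong channels and $e^{-20}$ on weak ones. Under $P^-$ it is $1/4$ on strong channels and $1-e^{-20}$ on weak ones. Then $P_j=(P_j^++P_j^-)/2$.

Draw $Y^\pm\sim P^\pm$ independently, and swap their entries on each channel independently with probability $1/2$. The resulting vectors $Y,Y'$ both have law $P$, and $s(Y)+s(Y')=s(Y^+)+s(Y^-)$. With probability at least $1/2$, both $Y$ and $Y'$ clear the threshold, and then so does one of $Y^\pm$. Hence $\E_{P^+}a\ge1/4$ or $\E_{P^-}a\ge1/4$.

In the first case, $D(P^+\|Q)\le60n$, and Lemma~\ref{lem:change} gives the bound. In the second, let $R$ equal $Q$ on strong channels and $P^-$ on weak channels. Then $R_j\le e^{20}Q_j$ and $D(P^-\|R)\le20n$. Lemmas~\ref{lem:imitate} and~\ref{lem:change} give $\FP\ge e^{-40n}\E_Ra\ge e^{-60n-O(\sqrt n)}$. \qed

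\section{Proofs for detection and penalty}\label{app:fine}
\subsection*{Proof of Theorem~\ref{thm:fine}(i)}
The mass of \eqref{eq:Pv} is continuous and nondecreasing in $d_j$. It equals $\eta(v)<1$ at $0$, is at least $1$ at $1$, and is strictly increasing wherever it equals $1$. So $d_j$ exists, is unique, and is continuous in $v$. Also $\log(P_j^v/Q_j)\le\rho$.

\emph{Converse.}
Take $v=1-\alpha-\varepsilon$. Since $P_j\le P_j^v/\eta(v)$, Lemma~\ref{lem:imitate} gives
\[
\E_{P^v}a\ \ge\ \frac{F}{F+v}(1-\alpha+F)-F\ =\ \frac{F\varepsilon}{F+v}\ \ge\ \frac{F\varepsilon}{F+1}.
\]
Lemma~\ref{lem:change} applied to $(P^v,Q)$ gives the upper bound.

\emph{Achievability.}
Take $v=1-\alpha+\varepsilon$, $\eta=\eta(v)$ and $K=K_-$. Use the scores
\[
\psi_j=\log\frac{P_j^v}{d_jQ_j}=\Big(\log\frac{\eta L_j}{d_j}\Big)^+,
\]
so that $\log(P^v/Q)=s+\sum_j\log d_j$. Let $\mu=\E_Ps$. Wherever $\psi_j>0$ we have $P^v_j=\eta P_j$, and hence $K=\eta\mu+\sum_j\log d_j$. From $P_j^v\ge\eta P_j$ we get $\operatorname{Var}_{P_j}\psi_j\le\operatorname{Var}_{P^v_j}\psi_j/\eta$. Lemma~\ref{lem:change} then gives $\operatorname{Var}_Ps\le(2+\rho)K/\eta$.

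Put $w=\sqrt{(2+\rho)K/\varepsilon}$ and $\tau=\mu-w/\sqrt\eta$. If $\tau\le0$, then $K\le\eta\mu\le w$ and the claimed bound is trivial. Otherwise use the power rule with these $s,\tau,v$. By Lemma~\ref{lem:power}, it is truthful and fines nobody. Chebyshev's inequality gives $P(s<\tau)\le\varepsilon$, so $\E_Pa\ge v(1-\varepsilon)\ge1-\alpha$.

If $a(x)>0$, then $s(x)>\eta\tau$, so $\log(P^v(x)/Q(x))>K-\sqrt\eta\,w\ge K-w$. Summing $Q(x)$ over such $x$ gives $\FP\le e^{-K+w}$.

\emph{Identical channels.}
Divide by $m$, let $m\to\infty$, and then let $\varepsilon\to0$, using the continuity of $P_1^v$ in $v$. The limit is zero exactly when $P_1^{1-\alpha}=Q_1$, that is, when $\eta(1-\alpha)\max L_1\le1$. This rearranges to the stated condition. \qed

\subsection*{Proof of Theorem~\ref{thm:fine}(ii)}
Write $\eta=\eta(1)$, and let $J$ be the stated minimum.

\emph{Achievability.}
We may assume $J>0$. Fix $0<t<J$, and let
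\[
\mathcal A=\{P':D(P'\|P_1)\le\xi\},\qquad\mathcal B=\{Q':D(Q'\|Q_1)\le t\}.
\]
The compact convex set $\eta\mathcal A-\mathcal B$ is disjoint from the nonpositive orthant. Strict separation gives $\psi\ge0$ with $\eta\E_{P'}\psi>\E_{Q'}\psi$ for all $P'\in\mathcal A$ and $Q'\in\mathcal B$. Use the power rule with $\psi_j=\psi$, $v=1$ and $\tau=m\min_{P'\in\mathcal A}\E_{P'}\psi>0$.

We use the Chernoff bound in the following form \cite{csiszar}: the empirical law of $m$ independent draws from $\nu$ lies in a halfspace $\Pi$ with probability at most $\exp(-m\inf_{\nu'\in\Pi}D(\nu'\|\nu))$. The event $s<\tau$ puts the empirical law in a halfspace disjoint from $\mathcal A$, so $\FN\le e^{-\xi m}$. The event $s>\eta\tau$ puts it in a halfspace disjoint from $\mathcal B$, so $\FP\le e^{-tm}$. Let $t\uparrow J$.

\emph{Converse.}
Let $(P',Q')$ attain $J$. For $0<\delta<1$, put $P''=(1-\delta)P'+\delta P_1$ and $Q''=(1-\delta)Q'+\delta P_1$. Both have full support, and $D(P''\|P_1)<\xi$ by convexity. Also $Q''-\eta P''\ge\delta(1-\eta)P_1>0$, so $Q''\ge\eta'P''$ for some $\eta'\in(\eta,1]$. Below we use the same symbols for the $m$-fold products, and apply Lemma~\ref{lem:change} with a log-ratio bound that does not depend on $m$.

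Take any sequence of mechanisms with $\FN\le e^{-\xi m}$. Lemma~\ref{lem:change}, applied to $(P'',P)$ and $h=1-a$, shows that $\E_{P''}a\to1$. By Lemma~\ref{lem:imitate},
\[
\liminf_{m\to\infty}\E_{Q''}a\ \ge\ (\eta')^k(1+F)-F\ >\ 0 .
\]
Lemma~\ref{lem:change}, applied to $(Q'',Q)$, now gives $\FP\ge\exp(-mD(Q''\|Q_1)-O(\sqrt m))$. Letting $\delta\to0$ completes the proof. \qed

\end{document}
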